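# THE LIMITS OF FIRST-CROSSING BANDWIDTH SELECTION FOR ALMOST EVERY LIGHT-TAILED SOBOLEV DENSITY

Claude

*Autonomous unpublished manuscript*

The bandwidth selectors of Chiu (1991) discard the sample characteristic function beyond the first frequency at which its squared modulus falls to $c/n$. We study this rule for densities with $s>2$ square integrable derivatives and moments of all orders. The kernel is a symmetric, square integrable density with a finite third absolute moment. For constant $c$ and almost every such density, in a sense modelled on prevalence, the relative error is $n^{-(2s-4)/(2s+3)+o_p(1)}$ when $s<11/2$, and the selectors are efficient when $s>11/2$. This is one derivative more than is needed under exact power decay of the characteristic function. The remedy is a threshold that tends to zero. If $c$ decreases slightly more slowly than $n^{-2/9}$ and $s>17/4$, the selectors are efficient at every density of the class, even when the characteristic function has zeros. For $9/4<s\le17/4$, a threshold depending on $s$ gives the rate $n^{-4(s-2)/(4s+1)}$. Outside a negligible set of densities, no selector of any kind improves on this rate by more than a logarithmic factor.

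*Key words and phrases.* Bandwidth selection, sample characteristic function, cut-off frequency, lower bound, prevalence.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with density $f$ and characteristic function $\phi$, and put $\tilde\phi(\lambda)=n^{-1}\sum_j e^{i\lambda X_j}$. We wish to choose the bandwidth $\beta$ of the estimator $(n\beta)^{-1}\sum_j w\{(x-X_j)/\beta\}$. Chiu (1991) traced the variability of cross-validation to the high frequencies of $\tilde\phi$, and proposed to use only the frequencies below

$$\Lambda=\inf\{\lambda>0:|\tilde\phi(\lambda)|^2\le c_n/n\},\tag{1.1}$$

with a constant $c_n=c>1$. He assumed that $\phi$ has no zeros and that

$$M_2\lambda^{-K_2}\le|\phi(\lambda)|^2\le M_1\lambda^{-K_1}\qquad\text{for large }\lambda.\tag{1.2}$$

When $10<K_1\le K_2<2K_1-10$, he obtained the relative rate $n^{-1/2}$ and a normal limit which does not depend on $c$. For $K_1=K_2$, this condition amounts to more than $9/2$ square integrable derivatives.

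The rate is optimal [Hall and Marron (1991)], and so is the limiting variance [Fan and Marron (1992)]. What can be improved is the set of densities at which they are reached. The benchmark is the theory for $\int(f'')^2$, which can be estimated efficiently with $s>17/4$ derivatives and has the minimax rate $n^{-4(s-2)/(4s+1)}$ below that value [Bickel and Ritov (1988); see also Laurent (1996)].

It is known that the first-crossing method can fail. Devroye (1994) gave densities for which it is inconsistent. Chiu (1992) replaced (1.1) by a criterion of cross-validation type, and Politis (2003) required $|\tilde\phi|$ to stay small over an interval. Related crossing rules appear in Duval and Kappus (2018) and Thornton (2026). To our knowledge, it has not been determined how (1.1) behaves at a typical density, or whether some threshold brings it to the benchmark.

This paper answers both questions for Sobolev densities with moments of all orders. Section 2 recalls the selectors. Section 3 locates $\Lambda$ by counting the close approaches of $\phi$ to the origin. Section 4 gives the exact error exponent at almost every density. With a constant threshold, the boundary for efficiency is $s=11/2$, not $9/2$. Section 5 shows that a vanishing threshold reaches the benchmark at every density with $s>9/4$, with no lower bound on $|\phi|$. For $s\le17/4$ this threshold depends on $s$. Section 6 proves a lower bound for arbitrary selectors when $9/4<s\le 17/4$, again at almost every density. The proofs are in Section 7.

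All results are asymptotic statements for a fixed density. Our moment condition is stronger than Chiu's tail condition, and the boundary case $s=11/2$ is left open.

## 2. The first-crossing selectors.

For $s>2$, let $\mathcal D_s$ be the set of densities that have finite moments of all orders and satisfy $\int|\lambda|^{2s}|\phi(\lambda)|^2d\lambda<\infty$. We write

$$K=2s+1,$$

the exponent that corresponds to $s$ on the scale of (1.2).

The kernel $w$ is a symmetric density with characteristic function $W$. Put $\nu=\int w^2$, $\mu=\int x^2w(x)\,dx$ and $G=\int(f'')^2$. Let $n^{-1/5}\theta_{0n}$ minimize the mean integrated squared error $\mathrm{MISE}_n(\beta)$. The limit of $\theta_{0n}$ is $\theta_0=\{\nu/(\mu^2G)\}^{1/5}$.

The plug-in estimate $\hat\theta_P$ replaces $G$ in this formula by

$$\hat G=\pi^{-1}\int_0^\Lambda\lambda^4\{|\tilde\phi(\lambda)|^2-n^{-1}\}\,d\lambda .$$

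The stabilized estimate is $\hat\theta_S=n^{1/5}\hat\beta_S$, where $\hat\beta_S$ minimizes

$$S_n(\beta)=\frac{\nu}{n\beta}+\pi^{-1}\int_0^\Lambda\{|\tilde\phi(\lambda)|^2-n^{-1}\}\{1-W(\beta\lambda)\}^2d\lambda .$$

This is Chiu's criterion (4.2), apart from a constant factor and a term free of $\beta$. When these definitions fail, the estimates may be given any value.

Throughout, $(\hat\theta,\theta)$ stands for either of the pairs $(\hat\theta_P,\theta_0)$ and $(\hat\theta_S,\theta_{0n})$. We call $\hat\theta$ *efficient* at $f$ if $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance

$$\frac{4\theta_0^2}{25G^2}\operatorname{Var}f^{(4)}(X_1).$$

This is the variance in Chiu's Theorem 4 and the bound of Fan and Marron.

Assumptions 1 to 3 are listed in Section 7. In brief, $f\in\mathcal D_s$; the threshold is $c_n=n^{-\alpha+o(1)}$ with $0\le\alpha<2/5$; and $\nu$ and $\int|x|^3w(x)\,dx$ are finite. Constant and logarithmic thresholds have $\alpha=0$.

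## 3. The source of early stopping.

Rule (1.1) stops when the plane curve $n^{1/2}\tilde\phi$ enters a disc of radius $c_n^{1/2}$. Each approach of $\phi$ to within about $n^{-1/2}$ of the origin is an opportunity to stop, however brief the approach may be. Let $I_j=[j,j+1]$ and

$$N(T,\delta)=\#\Big\{0\le j\le T:\ \min_{I_j}|\phi|\le\delta\Big\}.$$

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold, and let $T_n=o(n^{1/4})$.*

(i) *If $\min(c_n^{1/2},1)\,N(T_n,n^{-1/2})\to\infty$, then $P(\Lambda\le T_n+2)\to1$.*

(ii) *If $c_n^{1/2}n^{\varepsilon}N(T_n,n^{\varepsilon-1/2})\to0$ for some $\varepsilon>0$, then $P(\Lambda\le T_n)\to0$.*

(iii) *If $\alpha>2/K$, then $c_n^{1/2}\Lambda$ is bounded away from zero and infinity in probability.*

Roughly speaking, the rule stops after $c_n^{-1/2}$ opportunities. With a constant threshold, a few close approaches are enough to stop it, even if $|\phi|$ is far above the noise level at most of the neighbouring frequencies.

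## 4. The error at almost every density.

A property is said to hold for *almost every* $f\in\mathcal D_s$ if there is a random density $g\in\mathcal D_s$ such that, for every $f_0\in\mathcal D_s$ and every $0<t\le1$, the density

$$f=(1-t)f_0+tg\tag{4.1}$$

has the property with probability one. The remaining densities form a *negligible* set.

This is a version for mixtures of the prevalence of Hunt, Sauer and Yorke (1992); see Anderson and Zame (2001) for general convex sets. A measurable property and its negation cannot both hold almost everywhere. If they did, with independent random densities $g$ and $g'$, then $(g+g')/2$ would have both by Fubini's theorem.

One choice of $g$ serves for all our results. Take an even $C^\infty$ function which is positive on $(-1/2,1/2)$ and zero elsewhere. Let $\chi$ be its convolution with itself, scaled so that $\chi(0)=1$. Then $\chi$ is positive on $(-1,1)$, vanishes elsewhere, and is the characteristic function of a rapidly decreasing density $g_0$.

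For $k\ge1$, let $J_k=\{j:2^{k-1}\le j<2^k\}$ and $a_k=\kappa2^{-kK/2}$. Mark each $j\in J_k$ with probability $k^{-4}$. Let $U_j$ be uniform on the unit disc of $\mathbb C$, and let $\eta_k$ be uniform on $[1,2]$. All these choices are independent. For $j\in J_k$, put

$$\xi_j=\begin{cases}a_kkU_j,&j\text{ marked},\\ a_kk^{-1}\eta_kU_j,&j\text{ unmarked},\end{cases}$$

and define

$$g(x)=g_0(x)\Big\{1+\sum_{j\ge1}\operatorname{Re}(\xi_je^{-ijx})\Big\}.\tag{4.2}$$

The constant $\kappa>0$ is so small that $\sum|\xi_j|\le1/2$ always. Thus $g_0/2\le g\le3g_0/2$, and $\int g=1$ because $\chi$ vanishes at the nonzero integers. Since $E\sum j^{2s}|\xi_j|^2\le C\sum k^{-2}$, we have $g\in\mathcal D_s$ almost surely. The marked coefficients are rare, but they are large enough to cancel the characteristic function of any given $f_0$ at many frequencies.

**THEOREM 2.** *Let $s>2$. For almost every $f\in\mathcal D_s$, the function $\phi$ has no zeros, and the lower bound in (1.2) holds for every $K_2>K+2$ and for no $K_2<K+2$. Moreover, for every threshold satisfying Assumption 2,*

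$$\frac{\log\Lambda}{\log n}\to\gamma=\max\Big\{\frac{1+\alpha}{K+2},\ \frac\alpha2\Big\}\qquad\text{in probability.}$$

The number $K+2$ has a geometric explanation. Near frequency $T$, the usual distance of $\phi$ from the origin is $T^{-K/2}$. The curve makes about $T$ passes, and the closest of them is about $T$ times nearer. The same effect governs the minimum modulus of a random trigonometric polynomial [Cook and Nguyen (2021)].

**THEOREM 3.** *Let $s>2$, and suppose that Assumptions 2 and 3 hold with $\alpha<4/(2K-1)$. For almost every $f\in\mathcal D_s$, the following statements are true.*

(i) *If $(K-5)\gamma<1/2$, then $\hat\theta>\theta$ with probability tending to one, and*
$$\hat\theta-\theta=n^{-(K-5)\gamma+o_p(1)}.$$

(ii) *If $(K-5)\gamma>1/2$, then $\hat\theta$ is efficient.*

*In particular, when $\alpha=0$, the error is $n^{-(2s-4)/(2s+3)+o_p(1)}$ for $s<11/2$, and $\hat\theta$ is efficient for $s>11/2$.*

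REMARK 1. The density $g$ itself satisfies (1.2) almost surely, with any $K_1<K$ and $K_2>K+2$. For $10<K<12$, it meets Chiu's assumptions with $K_1>10$, and yet the selectors with constant $c$ are not root $n$ consistent. His inequality $K_2<2K_1-10$ therefore cannot be dropped. At $g$, it can be satisfied exactly when $K>12$.

REMARK 2. For $2<s<43/18$ and $\alpha=0$, the rate in Theorem 3 is slower than $n^{-1/10}$, the rate that stabilization was designed to improve. The normal and $\chi^2$ densities in Chiu's simulations have monotone $|\phi|$, so the mechanism studied here is absent from them.

REMARK 3. The case $\alpha=0$ of Theorems 2 and 3 also covers a data-driven threshold $\hat c$ with $\log\hat c=o_p(\log n)$. With probability tending to one, such a threshold lies between two deterministic sequences of the form $n^{o(1)}$. The cut-off is monotone in the threshold, and the proof of Theorem 3 uses only the size of $\Lambda$.

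## 5. A vanishing threshold.

If (1.1) is read as a significance test, values $c<1$ seem pointless. According to Theorem 1, however, a small disc allows the rule to pass many close approaches without stopping. Put

$$\rho_n=n^{-4(s-2)/(4s+1)}=n^{-(2K-10)/(2K-1)}.$$

**THEOREM 4.** *Under Assumption 3, the following statements hold for every $f\in\mathcal D_s$.*

(i) *Let $c_n=\omega_nn^{-2/9}$, where $\omega_n\to\infty$ and $\omega_n=n^{o(1)}$. If $s>17/4$, then $\hat\theta$ is efficient.*

(ii) *If $9/4<s\le17/4$ and $c_n=n^{-4/(4s+1)}$, then $\hat\theta-\theta=O_p(\rho_n)$.*

REMARK 4. Here $\phi$ may have infinitely many zeros, or may vanish on an interval and then revive. The threshold in (i) does not depend on $s$. The selectors remain scale equivariant and need no reference density.

REMARK 5. Estimators of $G$ with deterministic tuning are known to reach these rates. The point of Theorem 4 is that rule (1.1) reaches them too, with only its threshold changed. The cut-off then no longer measures the smoothness of $f$. By Theorem 1(iii), it is a waiting time whose order is set by $c_n$. We make no claim about finite samples.

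## 6. A lower bound for all selectors.

A minimax bound could be caused by a negligible set of densities. It would then be no obstacle to a faster rate at almost every density. The next result excludes this possibility.

**THEOREM 5.** *Let $9/4<s\le17/4$, suppose that Assumption 3 holds, and let $\theta$ be $\theta_0$ or $\theta_{0n}$. For any sequence of estimators $\check\theta_n$, almost every $f\in\mathcal D_s$ satisfies*

$$\liminf_{n\to\infty}P_f\{|\check\theta_n-\theta|\le\rho_n/\log^3n\}=0 .$$

The exponent, and the use of random perturbations to obtain it, are due to Bickel and Ritov (1988). The addition here is that the bound holds outside a negligible set. Fraysse (2013) proved results of this kind for the estimation of a whole function.

## 7. Assumptions and proofs.

ASSUMPTION 1. The density belongs to $\mathcal D_s$ for some $s>2$.

ASSUMPTION 2. The threshold is a deterministic sequence $c_n=n^{-\alpha+o(1)}$, where $0\le\alpha<2/5$.

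ASSUMPTION 3. The kernel is a symmetric probability density, and $\int w^2$ and $\int|x|^3w(x)\,dx$ are finite.

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the fixed densities, $t$, the kernel and $\varepsilon$. Under Assumption 1, $f$ is bounded, all derivatives of $\phi$ are bounded, and

$$\int_T^\infty|\phi|^2=o(T^{1-K}),\qquad\int_T^\infty\lambda^4|\phi|^2=o(T^{5-K}),\qquad\int_T^\infty|\phi|=O(T^{1-K/2}).\tag{7.1}$$

Fix $\lambda_0\in(0,1]$ such that $|\phi|\ge1/2$ on $[0,\lambda_0]$. Complex variables are regarded as vectors in $\mathbb R^2$.

Put $Z_n=n^{1/2}(\tilde\phi-\phi)$. Let $Z$ be the centred Gaussian process whose real and imaginary parts have the same covariances as those of $e^{i\lambda X_1}$. The approximation in the first lemma follows Csörgő (1981).

**LEMMA 1.** *Under Assumption 1, $Z$ has smooth paths and can be coupled with the sample so that, for every $\varepsilon>0$,*

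$$\sup_{\lambda>0}\lambda^{-1}|Z_n(\lambda)-Z(\lambda)|=O_p(n^{\varepsilon-1/2}),\qquad\sup_{0\le\lambda\le n}|Z(\lambda)|=O_p(n^\varepsilon).$$

*There are also constants $C$ and $R\ge1$ with the following properties.*

(a) *For $\lambda\ge\lambda_0$, the covariance matrix of $Z(\lambda)$ has its eigenvalues in $[1/C,C]$.*

(b) *The same is true of $(Z(\lambda),\{Z(\lambda+h)-Z(\lambda)\}/h)$ for $\lambda\ge R$ and $0<h\le1$.*

(c) *For $\lambda,\lambda'\ge0$, the covariances between $Z(\lambda)$ and $Z(\lambda')$ are bounded by $C\sup_{x\ge|\lambda-\lambda'|}|\phi(x)|$.*

PROOF. Let $F$ and $F_n$ be the true and empirical distribution functions. By Komlós, Major and Tusnády (1975), there is a coupling with a Brownian bridge $\mathbb B$ for which $\Delta_n=n^{1/2}(F_n-F)-\mathbb B\circ F$ satisfies $\sup|\Delta_n|=O_p(n^{-1/2}\log n)$. Also $E|\Delta_n|\le2\{F(1-F)\}^{1/2}$, which decreases faster than any power of $|x|$. Splitting the line at $|x|=n^{\varepsilon/2}$ gives $\int|\Delta_n|=O_p(n^{\varepsilon-1/2})$.

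Take $Z(\lambda)=-i\lambda\int e^{i\lambda x}\mathbb B\{F(x)\}\,dx$. This process is smooth, and $|Z_n-Z|\le\lambda\int|\Delta_n|$. The variances of $Z$ and $Z'$ are bounded. Hence every moment of $\sup_{I_j}|Z|\le\int_{I_j}(|Z|+|Z'|)$ is bounded uniformly in $j$, and the second estimate follows by a union bound.

For (b), let $q(x)=z_1+z_2(e^{ihx}-1)/h$ with $|z_1|^2+|z_2|^2=1$. At $h=0$, read this as $z_1+iz_2x$. Then

$$\operatorname{Var}\operatorname{Re}\{q(X_1)e^{i\lambda X_1}\}\to\tfrac12E|q(X_1)|^2\qquad(\lambda\to\infty)$$

by the Riemann–Lebesgue lemma. The convergence is uniform in $(z_1,z_2,h)$, since the functions $qf$ and $q^2f$ form compact subsets of $L^1$. The limit is continuous and positive, which proves (b).

This also gives (a) for $\lambda\ge R$. On $[\lambda_0,R]$, use continuity and the fact that $\operatorname{Re}(z_1e^{i\lambda X_1})$ is not constant when $z_1\ne0$. Finally, (c) follows from

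$$EZ(\lambda)\overline{Z(\lambda')}=\phi(\lambda-\lambda')-\phi(\lambda)\overline{\phi(\lambda')},\qquad EZ(\lambda)Z(\lambda')=\phi(\lambda+\lambda')-\phi(\lambda)\phi(\lambda').\quad\square\tag{7.2}$$

The next lemma bounds the length of a smooth curve near the origin. The device of piecewise polynomial approximation is borrowed from Yomdin (1987).

**LEMMA 2.** *Let $m$ be a complex function with bounded derivatives of all orders, and let $\varepsilon>0$. For every unit interval $I$ and every $0<\delta\le1$,*

$$\int_I\frac{|m'|/\delta}{1+|m|^2/\delta^2}\le C+C\delta^{-\varepsilon}\min\Big\{1,\ \delta^{-1}\int_I|m|\Big\}.$$

PROOF. It suffices to bound $\int_I|y'|/(1+y^2)$, where $y$ is the real or the imaginary part of $m/\delta$. Divide $I$ into $\lceil\delta^{-\varepsilon}\rceil$ intervals $J$ of equal length $h\le\delta^\varepsilon$. On each of them, a Taylor polynomial $p$ of degree $k=\lceil1/\varepsilon\rceil$ satisfies $|y-p|\le Ch$ and $|y'-p'|\le C$. Therefore

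$$\int_J\frac{|y'|}{1+y^2}\le Ch+C\int_J\frac{|p'|}{1+p^2}.$$

The last integral is at most $k\pi$, since $p$ has at most $k$ monotone pieces. By the equivalence of norms on polynomials of degree $k$, it is also at most

$$\int_J|p'|\le Ch^{-1}\int_J|p|\le Ch^{-1}\int_J|y|+Ch .$$

Summing each bound over $J$ gives the result. □

We shall combine Lemma 2 with an elementary substitute for the crossing formula of Rice (1945). For a $C^1$ curve $Y$ on $I=[x,x+1]$,

$$1\{\min_I|Y|\le r\}\le1\{|Y(x)|\le2r\}+r^{-1}\int_I|Y'|\,1\{|Y|\le2r\}.\tag{7.3}$$

Indeed, a curve which starts outside the disc of radius $2r$ must travel a distance $r$ within that disc to reach the smaller one.

PROOF OF THEOREM 1. Put $m=n^{1/2}\phi$ and $Y=m+Z$. Since $\alpha/2<1/4$, Lemma 1 gives

$$\sup_{\lambda\le n^{1/4}}|n^{1/2}\tilde\phi(\lambda)-Y(\lambda)|=o_p\{\min(c_n^{1/2},1)\}.\tag{7.4}$$

*Part* (i). Let $r=\min(c_n^{1/2},1)/2$. By (a) and (c), we may enlarge $R$ so that the covariance matrix of $(Z(\lambda),Z(\lambda'))$ has eigenvalues in $[1/C,C]$ whenever $\lambda$, $\lambda'$ and $|\lambda-\lambda'|$ are at least $R$.

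Choose points $\lambda_1<\dots<\lambda_M$ in $[R,T_n+1]$, at least $R+1$ apart, with $|m(\lambda_l)|\le1$. We can take $M\ge N(T_n,n^{-1/2})/C-C$, so that $Mr\to\infty$. For $0\le u\le1$, let $\lambda_l(u)$ be the first $\lambda\ge\lambda_l$ at which

$$\lambda-\lambda_l+|m(\lambda)-m(\lambda_l)|=u .$$

Then $\lambda_l(u)$ is strictly increasing in $u$, it is at most $\lambda_l+1$, and $|m\{\lambda_l(u)\}|\le2$. Define

$$A_l=\int_0^11\{|Y(\lambda_l(u))|\le r\}\,du .$$

By (a), $EA_l\ge r^2/C$.

To bound $EA_l^2$, take $u<u'$ and put $d=u'-u$. Let $h$ and $z$ be the increments of $\lambda$ and of $m$ between $\lambda_l(u)$ and $\lambda_l(u')$. Then $d\le h+|z|$. By (b), the probability that $|Y|\le r$ at both points is at most

$$Cr^2\int_{\{y\in\mathbb C:\,|z+hy|\le2r\}}e^{-|y|^2/C}dy .$$

The integral is always bounded by $C$. Suppose that $d\ge8r$. If $h\ge d/2$, the integral is at most $Cr^2/d^2$. Otherwise $|z|\ge d/2$, so $|y|\ge d/(4h)$ on the domain of integration. The integral is then at most $Cr^2h^{-2}e^{-d^2/(Ch^2)}\le Cr^2/d^2$. Integration over $u$ and $u'$ yields $EA_l^2\le Cr^3$.

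On the set of covariance matrices with eigenvalues in $[1/C,C]$, the Gaussian density is a Lipschitz function of the matrix, uniformly in its argument. Comparing the joint density with the product of its marginals and using (c), we get

$$|\operatorname{Cov}(A_l,A_{l'})|\le Cr^4\sup_{x\ge|l-l'|}|\phi(x)|\qquad(l\ne l').$$

Hence $\operatorname{Var}\sum A_l\le CMr^3+o(M^2r^4)$. By Chebyshev's inequality, $\sum A_l>0$ with probability tending to one. Together with (7.4), this proves (i).

*Part* (ii). Gaussian regression and (a) give $E(|Z'(\lambda)|\mid Z(\lambda)=z)\le C(1+|z|)$ for $\lambda\ge\lambda_0$. For $r\le2$, it follows that

$$E\big[|Y'|\,1\{|Y|\le2r\}\big]\le Cr^2\,\frac{1+|m'|}{1+|m|^2}.$$

Apply (7.3), and then Lemma 2 to $\phi$ with $\delta=n^{-1/2}$. For every unit interval $I\subset[\lambda_0,\infty)$, we obtain

$$P(\min_I|Y|\le r)\le Cr\Big[1+n^\varepsilon\min\Big\{1,\ n^{1/2}\int_I|\phi|\Big\}\Big].\tag{7.5}$$

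For $r>2$, the bound is trivial.

Now take $r=2c_n^{1/2}$. With probability tending to one, $|Z|+r<n^\varepsilon$ on $[0,n]$ and $|Y|>r$ on $[0,\lambda_0]$. In that case $|Y|\le r$ is possible on $[0,T_n]$ only beyond $\lambda_0$, and only in the intervals counted by $N(T_n,n^{\varepsilon-1/2})$. A union bound, (7.5) and (7.4) prove (ii).

*Part* (iii). Splitting the sum at $j=n^{1/K}$ and using (7.1), we find

$$\sum_j\min\Big\{1,\ n^{1/2}\int_{I_j}|\phi|\Big\}\le Cn^{1/K}.\tag{7.6}$$

For small $\varepsilon$, we have $c_n^{1/2}n^{1/K+\varepsilon}\to0$. Summing (7.5) therefore gives $P(\Lambda\le xc_n^{-1/2})\le Cx+o(1)$ for each $x>0$.

In the other direction, (7.6) implies $N(T,n^{-1/2})\ge T-Cn^{1/K}$. By (i), $P(\Lambda\le x_nc_n^{-1/2}+2)\to1$ whenever $x_n\to\infty$ slowly enough. This proves that $c_n^{1/2}\Lambda=O_p(1)$. □

We turn to the densities (4.1).

**LEMMA 3.** *Fix $f_0\in\mathcal D_s$ and $0<t\le1$, and define $f$ by (4.1) and (4.2). Almost surely, $\phi$ has no zeros, and as $T\to\infty$,*

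$$N(T,T^{-K/2-b})\le T^{1-b+o(1)}\quad\text{for every }b>0,\tag{7.7}$$

*with equality when $b<1$. Moreover,*

$$\int_T^{2T}\lambda^4|\phi|^2d\lambda=T^{5-K+o(1)}.\tag{7.8}$$

PROOF. Let $m$ be $1-t$ times the characteristic function of $f_0$. Put $\tau=t/2$ and $\xi_0=2$. For $j\ge0$ and $0\le u\le1$,

$$\phi(j+u)=m(j+u)+\tau\{\xi_j\chi(u)+\xi_{j+1}\chi(1-u)\}.\tag{7.9}$$

For $u>0$, this can be written as $\tau\chi(1-u)\{\xi_{j+1}-\Gamma_j(u)\}$, where

$$\Gamma_j(u)=-\frac{m(j+u)/\tau+\xi_j\chi(u)}{\chi(1-u)}.$$

The smooth curve $\Gamma_j$ has zero area, and $\xi_{j+1}$ has a conditional density given $\xi_j$. Thus $\phi$ has no zeros almost surely.

*Upper bound.* Let $j\in J_k$, and condition on the marks and on all the $\eta$'s. Since $\max\{\chi(u),\chi(1-u)\}$ is bounded below, $\phi(j+u)$ has a density bounded by $Ck^2/a_k^2$. On $I_j$, both $|\phi-m|$ and $|\phi'-m'|$ are at most $H=Cka_k$. For $\delta\le H$, (7.3) gives

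$$P(\min_{I_j}|\phi|\le\delta)\le\frac{Ck^2\delta}{a_k^2}\Big[H+\int_{I_j}|m'|\,1\{|m|\le3H\}\Big].$$

By Lemma 2, the bracket is at most $CH^{1-\varepsilon}$; the finitely many $k$ with $H>1$ affect only the constant. Since $\varepsilon$ is arbitrary,

$$P(\min_{I_j}|\phi|\le\delta)\le C\delta j^{K/2+\varepsilon}\qquad(j\ge1).$$

For $\delta>H$, this bound is trivial.

Take $T=2^l$ and $\delta=(T/2)^{-K/2-b}$. By Markov's inequality, the probability that more than $T^{1-b+2\varepsilon}$ indices $1\le j\le T$ are counted is $O(T^{-\varepsilon})$. The index $0$ is not counted for small $\delta$, because $\phi$ has no zeros. The Borel–Cantelli lemma and the monotonicity of $N$ give (7.7), first for rational $b$ and then for all $b$.

*Lower bound.* Let $0<b<1$ and $\delta=2^{-(k+1)(K/2+b)}$. Consider the even $j$ such that $j,j+1\in J_k$ and $\int_{I_j}|m|^2\le2^{-kK}$. By (7.1) for $f_0$, there are at least $2^k/8$ of them when $k$ is large.

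The ratio $\chi(u)/\chi(1-u)$ tends to infinity as $u\to0$ and to zero as $u\to1$. Fix closed subintervals of $(0,1)$, of positive length, on which it is respectively at least $2$ and at most $1$. For each $j$ under consideration, choose points $u_1$ and $u_2$ in these intervals with $|m(j+u_i)|\le Ca_k$.

Put $r=ka_k$. With probability at least $k^{-8}/C$, both $j$ and $j+1$ are marked and $r/4\le|\xi_j|\le r/3$. On this event,

$$|\Gamma_j(u_1)|\ge r/2-Ca_k,\qquad|\Gamma_j(u_2)|\le r/3+Ca_k .$$

For large $k$, it follows that $|\Gamma_j|$ takes every value in $[0.35r,0.45r]$. Hence there are at least $r/(20\delta)$ disjoint open discs of radius $\delta$ which are centred on $\Gamma_j$ and lie in $\{|z|\le r\}$. The variable $\xi_{j+1}$ falls in one of them with conditional probability at least $\delta/(20r)$. When it does, $\min_{I_j}|\phi|\le\delta$.

The event just described depends only on the marks and the $U$'s at $j$ and $j+1$. These events are therefore independent for even $j$. The expected number that occur is at least $2^{k(1-b)}/(Ck^9)$. By Chebyshev's inequality and the Borel–Cantelli lemma, at least half the expected number occur for all large $k$. Monotonicity now gives equality in (7.7).

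Finally, for any $b>0$, (7.7) shows that $|\phi|>(2T)^{-K/2-b}$ on all but $o(T)$ of the intervals $I_j\subset[T,2T]$. This and (7.1) prove (7.8). □

PROOF OF THEOREM 2. Fix a density for which the conclusions of Lemma 3 hold. For $b>1$, the count in (7.7) is eventually zero, so $|\phi(\lambda)|^2>\lambda^{-K-2b}$ for large $\lambda$. For $b<1$, the count tends to infinity, so $\min_{I_j}|\phi|^2\le j^{-K-2b}$ for infinitely many $j$. This proves the assertion about $K_2$.

If $\alpha>2/K$, then $\gamma=\alpha/2$ and Theorem 1(iii) applies. Suppose that $\alpha\le2/K$, so that $\gamma=(1+\alpha)/(K+2)\le1/K$. For $0<x<1/K$ and small $\varepsilon\ge0$, (7.7) reads

$$N(n^x,n^{\varepsilon-1/2})\le n^{x(K+2)/2-1/2+\varepsilon+o(1)},$$

with equality when $x(K+2)/2-1/2+\varepsilon>0$. At $x=\gamma$, the quantity $x(K+2)/2-1/2$ equals $\alpha/2$.

Theorem 1(ii) now gives $P(\Lambda\le n^x)\to0$ for $x<\gamma$. Theorem 1(i) gives $P(\Lambda\le n^x+2)\to1$ for $\gamma<x<1/K$. It remains to bound $\Lambda$ from above when $\alpha=2/K$. Since lowering the threshold can only increase $\Lambda$, this follows by comparison with $n^{-\alpha'}$ as $\alpha'\downarrow2/K$. □

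To pass from $\Lambda$ to the bandwidth, we need bounds that are uniform in the cut-off. Put

$$D(T)=\pi^{-1}\int_0^T\lambda^4\{|\tilde\phi|^2-n^{-1}-|\phi|^2\}\,d\lambda,\qquad D^*=\sup_{T\le T_n}|D(T)|.$$

In the next two lemmas, $T_n$ is deterministic, and for some $\varepsilon_0>0$,

$$n^{\varepsilon_0}\le T_n\le n^{1/5-\varepsilon_0},\qquad P(\Lambda\le T_n)\to1,\qquad\Lambda\to\infty\ \text{in probability}.\tag{7.10}$$

**LEMMA 4.** *Under Assumption 1 and (7.10),*

$$D^*=O_p\big(n^{-1/2}+n^{-1/2}T_n^{(9-K)/2}+n^{-1}T_n^{9/2}\big)=o_p(1).\tag{7.11}$$

*If also $s\ge4$ and $T_n=o(n^{1/9})$, then $n^{1/2}D(\Lambda)$ is asymptotically normal with mean zero and variance $4\operatorname{Var}f^{(4)}(X_1)$.*

PROOF. Define

$$L(T)=\pi^{-1}\int_0^T\lambda^4\operatorname{Re}(\bar\phi Z)\,d\lambda,\qquad Q(T)=\pi^{-1}\int_0^T\lambda^4(|Z|^2-E|Z|^2)\,d\lambda .$$

Replacing $Z$ by $Z_n$ changes $L$ by $O_p(n^{\varepsilon-1/2}T_n^{7/2})$, because $\int_0^T\lambda^5|\phi|\le CT^{7/2}$. It changes $Q$ by $O_p(n^{2\varepsilon-1/2}T_n^6)$. Since $E|Z|^2=1-|\phi|^2$, we have, uniformly in $T\le T_n$,

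$$D(T)=2n^{-1/2}L(T)+n^{-1}Q(T)+o_p(n^{-1}T_n^{9/2}).$$

For $S<T\le T_n$,

$$\operatorname{Var}\{L(T)-L(S)\}\le C\int_S^T\lambda^8|\phi|^2,\qquad\operatorname{Var}\{Q(T)-Q(S)\}\le CT_n^8(T-S).$$

The first bound follows from Parseval's identity and the boundedness of $f$. For the second, the covariance of $|Z(\lambda)|^2$ and $|Z(\lambda')|^2$ is the sum of the squared moduli of the two expressions in (7.2), and $|\phi|^2$ is integrable.

The increments are linear or quadratic forms in a Gaussian process, so their fourth moments are at most $C$ times their squared variances. We use Theorem 12.2 of Billingsley (1968) in the following form. If $X$ is continuous and $E|X(v)-X(u)|^4\le\{H(v)-H(u)\}^2$ with $H$ nondecreasing, then

$$P\Big\{\sup_{S\le u\le T}|X(u)-X(S)|>x\Big\}\le Cx^{-4}\{H(T)-H(S)\}^2 .$$

As $\int_0^T\lambda^8|\phi|^2\le C(1+T^{9-K})$, this proves (7.11).

If $s\ge4$, the same inequality shows that $L(\Lambda)-L(\infty)=o_p(1)$, where $L(\infty)$ is the limit in mean square. By Fourier inversion in $L^2$, $L(\infty)$ is normal with variance $\operatorname{Var}f^{(4)}(X_1)$. The other terms of $D(\Lambda)$ are $o_p(n^{-1/2})$ when $T_n=o(n^{1/9})$. □

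Define $v(u)=-2\{1-W(u)\}W'(u)/(\mu^2u^3)$. Equivalently,

$$v(u)=\frac2{\mu^2}\int x^2w(x)\frac{1-\cos ux}{(ux)^2}\,dx\int x^2w(x)\frac{\sin ux}{ux}\,dx .$$

Under Assumption 3, $v(0)=1$, $|v|\le1$ and $|v'(u)|\le C\min(1,1/u)$. Put

$$B_\beta(T)=\pi^{-1}\int_T^\infty\lambda^4v(\beta\lambda)|\phi|^2d\lambda,\qquad G_\beta=B_\beta(0),\qquad\Psi_n(x)=x^5G_{xn^{-1/5}}.$$

By dominated convergence, $\Psi_n(x)\to x^5G$ and $\Psi_n'(x)\to5x^4G$, uniformly on compact subsets of $(0,\infty)$.

**LEMMA 5.** *Under Assumptions 1 and 3, $\theta_{0n}\to\theta_0$ and*

$$\Psi_n(\theta_{0n})=\nu/\mu^2+O(n^{-3/5}).\tag{7.12}$$

*If (7.10) also holds, then $\hat\theta\to\theta_0$ in probability and*

$$\hat\theta-\theta=\Big\{\frac{\theta_0}{5G}+o_p(1)\Big\}\{B_\beta(\Lambda)-D(\Lambda)+o_p(1)D^*\}+O_p(n^{-3/5}),\tag{7.13}$$

*where $\beta=0$ for $\hat\theta_P$ and $\beta=\hat\beta_S$ for $\hat\theta_S$.*

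PROOF. For $\hat\theta_P$, the assertion follows from $\hat G-G=D(\Lambda)-B_0(\Lambda)=o_p(1)$. For the rest, recall that

$$\mathrm{MISE}_n(\beta)=\frac\nu{n\beta}+\frac1\pi\int_0^\infty|\phi|^2\{1-W(\beta\lambda)\}^2d\lambda-\frac1{\pi n}\int_0^\infty|\phi|^2W^2(\beta\lambda)\,d\lambda .$$

Since $w$ is a symmetric density, $1-W(u)$ lies between two positive multiples of $\min(u^2,1)$. Using the interval $[0,\lambda_0]$ for the lower bound, we get

$$\frac\nu{n\beta}+\frac{\min(\beta^4,1)}C-\frac Cn\le\mathrm{MISE}_n(\beta)\le\frac\nu{n\beta}+C\beta^4 .$$

With probability tending to one, the same bounds hold for $S_n$. Indeed, with such probability $|\tilde\phi|\ge1/4$ on $[0,\lambda_0]$ and $\int_0^\Lambda\lambda^4|\tilde\phi|^2\le C$. The subtracted term $n^{-1}$ contributes at most $C\min(\beta^4,1)T_n^5/n$, and $T_n^5/n\to0$. Thus the minimizers exist, and $\theta_{0n}$ and $\hat\theta_S$ lie in a fixed compact subset of $(0,\infty)$.

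Set the derivatives equal to zero. The last term of $\mathrm{MISE}_n$ has derivative $O(\beta/n)$, which gives (7.12). For $S_n$, we obtain

$$\Psi_n(\hat\theta_S)=\nu/\mu^2+\hat\theta_S^5\Big\{B_{\hat\beta_S}(\Lambda)-\int_0^\Lambda v(\hat\beta_S\lambda)\,dD(\lambda)\Big\}.$$

Integration by parts shows that the last integral is $D(\Lambda)+O(\hat\beta_S\Lambda D^*)$, and $\hat\beta_S\Lambda=o_p(1)$. The expression in braces is therefore $o_p(1)$, so both minimizers converge to $\theta_0$. Subtract (7.12) and apply the mean value theorem to $\Psi_n$ to get (7.13). □

PROOF OF THEOREM 3. Fix a density satisfying the conclusions of Lemma 3. The restrictions on $\alpha$ give $0<\gamma<\min\{1/5,\,2/(2K-1)\}$. By Theorem 2, (7.10) holds with $T_n=n^{\gamma+\varepsilon}$ for any small $\varepsilon>0$.

Choose $u_0>0$ such that $v\ge1/2$ on $[0,u_0]$. For $\beta=\hat\beta_S$, we have $2\Lambda\le u_0/\beta$ with probability tending to one. By (7.1), the frequencies above $u_0/\beta$ contribute only $O_p(n^{-(K-5)/5})$ to $B_\beta(\Lambda)$. Hence (7.1) and (7.8) show, for both values of $\beta$, that $B_\beta(\Lambda)$ is positive with probability tending to one and

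$$B_\beta(\Lambda)=n^{-(K-5)\gamma+o_p(1)}.$$

Because $\gamma<2/(2K-1)$, the term $n^{-1}T_n^{9/2}$ is smaller than $n^{-(K-5)\gamma}$ by a power of $n$ when $\varepsilon$ is small. The same is true of the middle term in (7.11), since

$$n^{-1/2}T_n^{(9-K)/2}\le\big(T_n^{5-K}\cdot n^{-1}T_n^{9/2}\big)^{1/2}.\tag{7.14}$$

If $(K-5)\gamma<1/2$, then $B_\beta(\Lambda)$ dominates (7.13), which proves (i).

If $(K-5)\gamma>1/2$, then necessarily $K>19/2$ and $\gamma<1/9$. The bias is $o_p(n^{-1/2})$ and $D^*=O_p(n^{-1/2})$. Part (ii) follows from the normal limit in Lemma 4. □

PROOF OF THEOREM 4. In both cases $2/K<\alpha<2/5$. By Theorem 1(iii), $\Lambda$ has the exact order $c_n^{-1/2}$ in probability, and (7.1) gives $B_\beta(\Lambda)=O_p(c_n^{(K-5)/2})$.

In case (i), the bias is $o_p(n^{-1/2})$ because $K>19/2$. Apply Lemmas 4 and 5 with $T_n=n^{1/9}\omega_n^{-1/4}$.

In case (ii), the bias is $O_p(\rho_n)$ and $n^{-1/2}\le\rho_n$. Take $T_n=x_nn^{2/(2K-1)}$, where $x_n\to\infty$ slowly. Then (7.11), (7.13) and (7.14) give $\hat\theta-\theta=O_p(x_n^{9/2}\rho_n)$. Since $x_n$ may diverge arbitrarily slowly, the error is $O_p(\rho_n)$. □

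PROOF OF THEOREM 5. Fix $f_0$ and $t$. Draw $f$ from (4.1), and then draw the sample from $f$. Probabilities in this proof refer to the joint law. We show that the sample carries almost no information about one of the amplitudes $\eta_k$, whereas an accurate bandwidth would determine it.

Choose $k=k(n)$ so that $T=2^k$ is within a factor of two of $n^{2/(2K-1)}$. Put $d=a_k/k$. Then $T^5d^2$ has the order $\rho_n/\log^2n$.

Let $J$ be the set of unmarked indices in $J_k$. Let $\mathcal F_n$ be generated by all the marks and by the $\xi_j$ with $j\notin J$. The variable $\eta_k$ is independent of $\mathcal F_n$. Write $f=f_*+h$, where

$$h(x)=t\,g_0(x)\sum_{j\in J}\operatorname{Re}(\xi_je^{-ijx}),\qquad\xi_j=d\,\eta_kU_j .$$

The function $f_*$ is an $\mathcal F_n$-measurable density, and $f_*\ge tg_0/2$.

*Step 1: the amplitude cannot be estimated.* Condition on $\mathcal F_n$ and $\eta_k$, and let $h^\circ$ be an independent copy of $h$, with coefficients $\xi^\circ$. The functions $e^{ijx}$ are orthonormal in $L^2(g_0)$, so $\int h^2/f_*\le\sum_{j\in J}|\xi_j|^2$, whatever the values of the coefficients. Given $\xi^\circ$, the integral $\int hh^\circ/f_*$ is therefore a real linear form in $(\xi_j)_{j\in J}$, of norm at most $2dT^{1/2}$. The $\xi_j$ are independent, centred and bounded by $2d$. By Hoeffding's lemma,

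$$E\Big(1+\int\frac{hh^\circ}{f_*}\Big)^n\le E\exp\Big(n\int\frac{hh^\circ}{f_*}\Big)\le\exp(8n^2d^4T)=1+O(k^{-4}).$$

The left side is one plus the $\chi^2$ divergence of the conditional law of the sample from $f_*^{\otimes n}$. The latter law does not involve $\eta_k$. Since $\eta_k^2$ has a density bounded by $1/2$, any function $Y_n$ of the sample and of $\mathcal F_n$ satisfies

$$P(|Y_n-\eta_k^2|\le\varepsilon)\le\varepsilon+o(1)\qquad\text{for every }\varepsilon>0.\tag{7.15}$$

*Step 2: $G$ determines the amplitude.* The characteristic functions $\phi$ and $\phi_*$ of $f$ and $f_*$ agree on $[0,\infty)$ outside $I=[T/2-1,T]$. By (7.1) and (7.9),

$$\int_I(|\phi|^2+|\phi_*|^2)=O_p(T^{1-K}).\tag{7.16}$$

Condition again on $\mathcal F_n$ and $\eta_k$. By Parseval's identity and (7.9), $\int(h'')^2$ is a sum of $O(T)$ one-dependent terms, each $O(T^4d^2)$. Its standard deviation is thus $O(T^{9/2}d^2)$. Its mean is $V_n\eta_k^2$, where $V_n$ is $\mathcal F_n$-measurable. On the event $|J|\ge T/4$, whose probability tends to one, $V_n\ge T^5d^2/C$.

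The cross term $\int f_*''h''$ has conditional mean zero. Its conditional variance is at most $Cd^2T^8\int_I|\phi_*|^2=O_p(k^2T^9d^4)$. Consequently,

$$G(f)-G(f_*)=V_n\{\eta_k^2+o_p(1)\}.\tag{7.17}$$

*Step 3: an accurate bandwidth estimates the amplitude.* Let $\mathcal A_n$ be the event $|\check\theta_n-\theta|\le\rho_n/\log^3n$. Put $\beta=0$ if the target is $\theta_0$, and $\beta=n^{-1/5}\check\theta_n$ if it is $\theta_{0n}$. Define

$$Y_n=V_n^{-1}\{\nu/(\mu^2\check\theta_n^5)-G_\beta(f_*)\},$$

with $Y_n=0$ if $V_n=0$ or $\check\theta_n\le0$.

The density $f$ does not change with $n$, so constants depending on it are $O_p(1)$. On $\mathcal A_n$, the definition of $\theta_0$, or else (7.12) and the local boundedness of $\Psi_n'$, gives

$$\nu/(\mu^2\check\theta_n^5)=G_\beta(f)+O_p(\rho_n/\log^3n+n^{-3/5}).$$

Since $|v(\beta\lambda)-1|\le C\beta T$ on $I$, (7.16) gives, also on $\mathcal A_n$,

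$$G_\beta(f)-G_\beta(f_*)=G(f)-G(f_*)+O_p(n^{-1/5}T\rho_n).$$

We have $\rho_n\ge n^{-1/2}$ because $s\le17/4$. Also $n^{-1/5}T$ decreases as a power of $n$ because $s>9/4$. Both remainders are therefore $o_p(V_n)$. By (7.17), $Y_n=\eta_k^2+o_p(1)$ on $\mathcal A_n$, and (7.15) forces $P(\mathcal A_n)\to0$.

Finally, Fatou's lemma gives $E\liminf_nP_f(\mathcal A_n)=0$. Hence $\liminf_nP_f(\mathcal A_n)=0$ for almost every realization of $g$. Since $f_0$ and $t$ were arbitrary, the theorem is proved. □
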